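# The Inner-Product Complexity of the Proximal Operator for Multispectral Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for multispectral phase retrieval repeatedly evaluate a non-convex proximal operator. Roig-Solvas, Makowski and Brooks gave a Newton method for this operator whose steps consist of diagonal scalings and a few inner products. We determine how far methods of this kind can be improved. We allow any method that knows the measurement matrix and, in its eigenbasis, accesses the input $u$ only through adaptively chosen inner products $u^TGu$, with $G$ diagonal and $q$ of them per round. For deterministic methods, componentwise relative error $\epsilon\le 1/2$ and a condition number bound $\kappa\ge2$, the optimal worst-case number of rounds is
$$\frac{\log_2\log_2\kappa+\log_2\log_2(1/\epsilon)}{\log_2(q+1)}+O(1),$$
where the last term is bounded by an absolute constant. The term in $\epsilon$ remains necessary for randomized methods and normwise error, already at condition number 2. The same results hold for the sphere-constrained trust-region problem. The lower bounds count inner products, not arithmetic operations.

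**Keywords.** Proximal Operators, Phase Retrieval, Secular Equations, Lower Bounds

## 1. Introduction

Splitting methods such as ADMM reduce a large optimization problem to many evaluations of proximal (*prox*) operators [1]. In multispectral phase retrieval each measurement is a sum of intensities, and the corresponding operator solves
$$\min_{y\in\mathbb C^M}\ \big(\|Ay\|_2^2-b\big)^2+\|y-w\|_2^2. \tag{1.1}$$
Closed forms are known for special $A$ [13]. For general $A$, Roig-Solvas, Makowski and Brooks [11] diagonalized (1.1) into
$$\min_{x\in\mathbb R^N}\ (x^Tx-b)^2+\|x-u\|_\Sigma^2. \tag{P1}$$
They showed that the problem has no spurious local minimizers, and that a Newton step takes linear time. In their experiments the running time increases with the condition number of $\Sigma$.

From their warm start, every iterate is a diagonal rescaling of $u$, and the coordinates interact only through inner products $u^TGu$ with $G$ diagonal. Each dense inner product takes a pass over the spectrum, and a global reduction if the coordinates are distributed. We ask how many are needed when the matrices $G$ may be chosen freely.

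Logarithms are in base 2. We prove that deterministic methods with $q$ inner products per round need exactly
$$\log_{q+1}\big(\log\kappa\cdot\log(1/\epsilon)\big)+O(1) \tag{1.2}$$
rounds in the worst case over all dimensions. Here $\epsilon\le1/2$ is the componentwise relative error, and $\kappa\ge2$ bounds the condition number defined in Section 2.1.

The upper bound combines known ideas. Problem (P1) reduces to a secular equation like those of trust-region methods [5, 9], for which Ye [14] obtained doubly logarithmic bounds by combining bisection with Newton's method. Our main contribution is the lower bound.

The closest earlier lower bounds concern general root finding. Brent, Winograd and Wolfe [2] proved that iterations using a function and its first $q-1$ derivatives have order at most $q+1$, even with memory; see also Kung and Traub [6]. Novak, Ritter and Woźniakowski [10] proved an average-case bound of order $\log\log(1/\epsilon)$ under a Gaussian measure on functions of finite smoothness. These results concern point evaluations. Sikorski [12] allowed arbitrary linear functionals and proved that bisection is optimal for smooth functions with a sign change. That class admits no superlinear rate, so his bound cannot hold for secular functions. In other models, Carmon and Duchi [3] bounded the number of matrix-vector products for regularized quadratics, and Luo and Tsitsiklis [7] bounded the number of messages needed for an exact polynomial root. We know of no earlier bound like (1.2) for arbitrary linear functionals.

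Section 2 defines the model and proves the lower bounds. Section 3 gives the matching solver. Section 4 compares it with existing methods, and Section 5 discusses what remains open.

## 2. Lower Bounds for the Prox Operator

### 2.1. Recasting

Write $A^HA=U\operatorname{diag}(1/\sigma_i)U^H$ on its range, and let $u_i=|(U^Hw)_i|/\sqrt{\sigma_i}$. At a minimizer of (1.1), the phases of $U^Hy$ can be taken equal to those of $U^Hw$. This gives (P1) with $\Sigma=\operatorname{diag}(\sigma_i)$ and $\|x\|_\Sigma^2=x^T\Sigma x$. Conversely, every instance of (P1) with $u\geq 0$ arises from $A=\Sigma^{-1/2}$ and $w=\Sigma^{1/2}u$.

We assume $b\ge0$ and $u>0$, and write $\sigma_-$ and $\sigma_+$ for the smallest and largest $\sigma_i$. With $\chi(t)=(1+t)^{-2}$, the secular function
$$h(\lambda)=\sum_i u_i^2\,\chi(\lambda/\sigma_i)-b-\lambda/2$$
decreases strictly from $+\infty$ to $-\infty$ on $(-\sigma_-,\infty)$. Let $\lambda^*$ be its zero, and set
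$$x_i^*=\frac{\sigma_iu_i}{\sigma_i+\lambda^*}.$$
The objective at $x$ exceeds the objective at $x^*$ by
$$(\|x\|^2-\|x^*\|^2)^2+(x-x^*)^T(\Sigma+\lambda^*I)(x-x^*),$$
so $x^*$ is the unique minimizer.

Let $\mathcal C(\kappa)$ be the class of instances, of any dimension, with
$$\sigma_+\le\kappa\,(\sigma_-+\lambda^*).$$
If $u^Tu\ge b$, then $\lambda^*\ge0$. Hence $\mathcal C(\kappa)$ contains every instance with $u^Tu\ge b$ and $\operatorname{cond}(\Sigma)\le\kappa$. All our hard instances are of this kind.

A **$(p,q)$-method** knows $\Sigma$, $b$, $\kappa$ and $\epsilon$. In each of $p$ rounds it chooses $q$ real diagonal matrices $G$ and receives the exact values $u^TGu$. It then chooses a diagonal $\hat G$ and returns $\hat x=\hat Gu$. All choices are arbitrary Borel functions of the earlier answers. A randomized method also uses an independent seed. Note that a query is an arbitrary linear functional of the masses $u_i^2$.

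The error is *componentwise* at most $\epsilon$ if $|\hat x_i-x_i^*|\le\epsilon x_i^*$ for all $i$. It is *normwise* at most $\epsilon$ if $\|\hat x-x^*\|\le\epsilon\|x^*\|$. Throughout, $Q=q+1$.

### 2.2. Proof of the Accuracy Bound

The argument has two parts. Lemma 2.1 shows that a linear functional, however it is chosen, costs little more than the distance from the root to a small exceptional set. That set is known as soon as the functional is. Lemma 2.2 makes the instance Gaussian, so that the root is unlikely to be near any set known in advance. Theorem 2.3 then follows.

Define
$$Z=[\tfrac12,\tfrac32],\qquad \theta_i=1+\frac1{i+1},\qquad v_i(z)=2^{-i}\chi(z/\theta_i)\quad(i\ge0).$$
For $f\in\mathbb R^{D+1}$ we write $\langle f,v(z)\rangle=\sum_{i=0}^Df_iv_i(z)$.

**Lemma 2.1.** *Let $a_1,\dots,a_D\in\mathbb R^{D+1}$ be linearly independent, with $D\ge0$, and let $m=D+3$. There are nonempty sets $X_1,\dots,X_D\subset\mathbb R$ of at most $m^3$ points each, with $X_l$ depending only on $a_1,\dots,a_l$, that have the following property. For every $z\in Z$ outside these sets, there is a unit vector $f\perp a_1,\dots,a_D$ with*
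$$\langle f,v(z)\rangle\ge m^{-10m}\prod_{l=1}^D\operatorname{dist}(z,X_l).$$

*Proof.* For $0\le l\le D$ let
$$W_l=\det\big(a_1,\dots,a_l,v,v',\dots,v^{(D-l)}\big).$$
Up to a nonzero constant, this is the Wronskian of the functions $\langle n,v\rangle$, where $n$ runs through a basis of $\{a_1,\dots,a_l\}^\perp$. These rational functions are linearly independent, because the $v_i$ have distinct poles. Hence $W_l\not\equiv0$.

There is therefore a unique rational vector function $f_l(z)$ with
$$f_l\perp a_1,\dots,a_l,\qquad \langle f_l,v^{(k)}\rangle=0\ \ (k<D-l),\qquad \langle f_l,v^{(D-l)}\rangle=1. \tag{2.1}$$
For $l<D$, Cramer's rule gives $\psi_l:=\langle a_{l+1},f_l\rangle=\pm W_{l+1}/W_l\not\equiv0$.

Differentiating (2.1) shows that $\langle f_l',v^{(k)}\rangle$ equals $0$ for $k<D-l-1$ and equals $-1$ for $k=D-l-1$. Also $f_l'\perp a_1,\dots,a_l$. By uniqueness,
$$f_{l+1}=-f_l'+\frac{\psi_l'}{\psi_l}\,f_l. \tag{2.2}$$
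This is a Darboux transformation in the sense of Crum [4].

After multiplication by $\prod_i(\theta_i+z)^{D+2}$, each determinant in Cramer's rule is a polynomial of degree at most $(D+1)(D+2)$. Thus $\psi_l$ and the $D+1$ entries of $f_l$ are quotients of such polynomials with a common denominator. Let $X_{l+1}$ consist of $0$ and the real parts of the roots of these $D+3$ polynomials, ignoring any that vanish identically. Then $|X_{l+1}|\le m^3$.

Each nonzero quotient has logarithmic derivative at most $2m^2/\operatorname{dist}(z,X_{l+1})$ in absolute value. Applying (2.2) entrywise gives
$$\|f_{l+1}(z)\|\le \frac{4m^2\|f_l(z)\|}{\operatorname{dist}(z,X_{l+1})}\le\frac{m^4\|f_l(z)\|}{\operatorname{dist}(z,X_{l+1})}.$$

It remains to bound $f_0$. With $\xi_i=1/(\theta_i+z)$ we have $v_i^{(k)}=(-1)^k(k+1)!\,2^{-i}\theta_i^2\xi_i^{k+2}$. So (2.1) is a Vandermonde system when $l=0$, and its solution satisfies
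$$|f_{0,i}|=\frac{2^i}{(D+1)!\,\theta_i^2\xi_i^2\prod_{k\ne i}|\xi_i-\xi_k|}.$$
On $Z$ we have $\xi_i\ge1/4$ and $|\xi_i-\xi_k|\ge1/(16m^2)$. Hence $\|f_0\|\le16m(32m^2)^D\le m^{6D+4}$.

Since $\langle f_D,v\rangle=1$, the vector $f=f_D(z)/\|f_D(z)\|$ has the required properties. ∎

The next lemma allows for some fixed linear constraints and a small error term. Both will be needed in Section 2.3.

**Lemma 2.2.** *There is an absolute constant $K\ge1$ for which the following holds, with $\eta_j=2^{-KQ^{j+1}}$. For $0\le j\le P$, let $Y_j\subset\mathbb R^{4qj+1}$ be a subspace of codimension at most $3qj$. Call $y=(y_0,\dots,y_P)\in\prod_jY_j$ admissible if $\sum_j\|y_j\|\le1$. Let*
$$h_y(z)=h_0(z)+\sum_{j=0}^PH_j(z,y_j)$$
*be continuous in $z\in Z$, with each $H_j$ linear in $y_j$. Assume that:*

*(a) for admissible $y$, the function $h_y$ is $2^9$-Lipschitz and has exactly one zero $z^*$ in $Z$;*

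*(b) $|H_j(z,y_j)-\langle y_j,v(z)\rangle|\le\eta_j\|y_j\|$ on $Z$.*

*Then there is a random $y$, admissible with probability at least $15/16$, with the following property. Every estimate $\hat z$ obtained from $P$ adaptive rounds of $q$ affine functionals of $y$ satisfies*
$$\Pr\big(y\text{ is admissible and }|\hat z-z^*|\le2^{-14}\eta_P\big)\le1/8.$$

*Proof.* Put $D_j=4qj$, $m_j=D_j+3$ and $\tau_j=2^{-j-5}(D_j+1)^{-1/2}$. Let the $y_j$ be independent centered Gaussians on $Y_j$ with covariance $\tau_j^2I$. Then $\mathbb E\sum_j\|y_j\|\le1/16$, so Markov's inequality gives the claim about admissibility.

Given the answers of the first $k$ rounds, $y$ is Gaussian, with the same covariance as if the queries had been fixed in advance. This follows by induction on $k$, since the earlier answers determine the next queries. Let $s_k(z)$ be the conditional standard deviation of $h_y(z)$. Then
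$$s_k(z)\ge\tau_j|H_j(z,f)| \tag{2.3}$$
for every unit vector $f\in Y_j$ that, placed in block $j$, is annihilated by the linear parts of those queries.

We first show that, for any real number $x$ determined by the first $k$ rounds and any $e,r>0$,
$$\Pr\big(y\text{ admissible},\ s_k(z^*)\ge e,\ |z^*-x|\le r\big)\le2^{10}r/e. \tag{2.4}$$
Condition on those rounds. If $Z\cap[x-r,x+r]$ is empty there is nothing to prove. Otherwise let $z_x$ maximize $s_k$ on it. The event in (2.4) implies $s_k(z_x)\ge e$ and, by (a), $|h_y(z_x)|\le2^{10}r$. The bound on the Gaussian density gives (2.4).

Next define deterministic thresholds recursively by
$$\gamma_j=m_j^{-20m_j}\,e_0^{3qj}\prod_{k<j}e_k^q,\qquad e_j=\tau_j\gamma_j/2,$$
starting from $\gamma_0=3^{-60}$. Let $S_j=\sum_{k\le j}\log(1/e_k)$. The number $S_0$ is an absolute constant. Since $m_j\le4Qj$ for $j\ge1$, there is an absolute $C$ with
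$$S_j\le QS_{j-1}+CQ^2j^2.$$
It follows that
$$S_j\le Q^j\Big(S_0+CQ\sum_{i\ge1}i^22^{1-i}\Big)\le KQ^{j+1}$$
for an absolute $K$. This choice of $K$ ensures $\eta_j\le e_j\le\gamma_j/2$.

For each $j\ge1$, list $D_j$ vectors in $\mathbb R^{D_j+1}$. The first $3qj$ span $Y_j^\perp$. The other $qj$ represent the restrictions to $Y_j$ of the queries of rounds $1,\dots,j$, in order. Whenever a vector lies in the span of its predecessors, replace it by the first coordinate vector that does not.

Lemma 2.1 now gives sets $X_{j,l}$. Each is determined by the first $k=k(j,l)$ rounds, where $k=0$ for the first $3qj$ vectors and each of $k=0,\dots,j-1$ occurs $q$ times among the rest. Consider the events
$$y\text{ admissible},\qquad s_k(z^*)\ge e_k,\qquad \operatorname{dist}(z^*,X_{j,l})\le m_j^{-10}e_k.$$
By (2.4), their union over all $j$ and $l$ has probability at most
$$\sum_{j\ge1}m_j\cdot m_j^3\cdot2^{10}m_j^{-10}\le2^{10}\sum_{j\ge1}(4j+3)^{-6}<1/16.$$

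Suppose that $y$ is admissible and none of these events occurs. We claim that $s_j(z^*)\ge e_j$ for all $j$. Assume this holds for all smaller indices. Then Lemma 2.1 provides a unit vector $f\in Y_j$, annihilated by the first $j$ rounds, with $\langle f,v(z^*)\rangle\ge\gamma_j$. For $j=0$ this is the case $D=0$ of the lemma. By (b) and (2.3),
$$s_j(z^*)\ge\tau_j(\gamma_j-\eta_j)\ge e_j.$$

Finally apply (2.4) with $k=P$, $x=\hat z$, $e=e_P$ and $r=2^{-14}\eta_P$. This adds at most $1/16$ to the probability. ∎

To pass from an output to an estimate of the root, we use the following observation. The function $2/(2+z)$ has slope at least $1/7$ in absolute value on $Z$. So a number within $\delta$ of $2/(2+z^*)$ determines an estimate $\hat z$ with
$$|\hat z-z^*|\le7\delta. \tag{2.5}$$

**Theorem 2.3.** *Suppose a randomized $(p,q)$-method has normwise error at most $\epsilon$, with probability at least $1/2$, on every instance with $N=4qp+1$, $\operatorname{cond}(\Sigma)\le2$ and $u^Tu>b$. Then*
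$$\log(1/\epsilon)\le KQ^{p+1}+18.$$

*Proof.* Take $P=p$ and $Y_j=\mathbb R^{4qj+1}$, padding vectors with zeros. For $0\le i<N$ set
$$\sigma_i=\theta_i,\qquad u_i^2=2^{-i}\Big(64+\sum_jy_{j,i}\Big),\qquad b=64\sum_iv_i(1)-\tfrac12.$$
The secular function is
$$h_y(z)=64\sum_i\big(v_i(z)-v_i(1)\big)+\sum_j\langle y_j,v(z)\rangle-\frac{z-1}2,$$
so (b) holds with zero error.

Let $y$ be admissible. Then $u>0$ and $u^Tu\le130$. The first term exceeds $7$ at $z=1/2$ and is below $-7$ at $z=3/2$, as its summand $i=0$ already shows. The second term is at most $2$ in absolute value. Also $|h_y'|\le261$ on $Z$. Hence (a) holds, and $\lambda^*=z^*>0$ gives $u^Tu>b$.

Since $x_0^*/u_0=2/(2+z^*)$, a successful output satisfies
$$\Big|\hat G_{00}-\frac2{2+z^*}\Big|\le\epsilon\,\frac{\|u\|}{u_0}\le2\epsilon.$$
The probability that $y$ is admissible and the method succeeds is at least $15/32>1/8$. Fix a seed for which this remains true. Lemma 2.2 and (2.5) give $14\epsilon>2^{-14}\eta_p$. ∎

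### 2.3. Proof of the Conditioning Bound

We now show that the costs of conditioning and accuracy add. We arrange the spectrum as a $Q$-ary tree. Lemma 2.4 lets an adversary answer one round while descending only one level. As in Sikorski's argument [12], the queries are neutralized by perturbations in the discarded parts. Here these perturbations must also preserve positivity, and they do not vanish near the root. Lemma 2.5 controls them well enough for Lemma 2.2 to apply at the leaf.

**Lemma 2.4.** *Let $\mathcal V_1,\dots,\mathcal V_Q$ be subspaces of a finite-dimensional normed space whose sum is direct, and let $L$ map their sum linearly to $\mathbb R^q$. There are an index $\nu$ and a linear map $R:\mathcal V_\nu\to\bigoplus_{\nu'\ne\nu}\mathcal V_{\nu'}$ with*
$$L(d+Rd)=0,\qquad\|Rd\|\le q\|d\|.$$
*If $L=0$, any index will do.*

*Proof.* We use the maximum-volume argument from Auerbach's lemma. Let $k\le q$ be the rank of $L$. Choose $\beta_1,\dots,\beta_k$ in the union of the unit balls of the subspaces so as to maximize the volume spanned by $L\beta_1,\dots,L\beta_k$. Some $\mathcal V_\nu$ contains none of them. For $d\in\mathcal V_\nu$, write $Ld=\sum_a\alpha_a(d)L\beta_a$. Maximality and Cramer's rule give $|\alpha_a(d)|\le\|d\|$. Take $Rd=-\sum_a\alpha_a(d)\beta_a$. ∎

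Fix integers $T,P\ge0$ and put
$$\rho_t=64\,Q^{8t^2},\qquad g_t=K'Q^{1+t/2}.$$
Here $K'\ge2K$ is an absolute constant so large that
$$\sum_{r\ge1}18\,Q^r\rho_r\,2^{-g_{r-1}/2}\le1\qquad\text{for every }Q\ge2. \tag{2.6}$$
Such a constant exists because $g_{r-1}\ge K'Q\,2^{(r-1)/2}$, whereas $\log(Q^r\rho_r)=O(r^2\log Q)$.

We place coordinates on the axis $\log\sigma$ in nested *blocks*. Each block is an interval with two coordinates of its own, the *anchors*, at its endpoints. Different coordinates may have the same $\sigma$.

- A block of height $0$, or *leaf*, has length $\ell_0=2g_0+1$. Its middle unit interval $[\log\bar\sigma,\log\bar\sigma+1]$ holds a *cluster* of coordinates with values $\bar\sigma\theta_i$, for $0\le i\le4qP$.
- A block of height $t\ge1$ has length $\ell_t=Q\ell_{t-1}+2g_t$. It contains $Q$ adjacent children of height $t-1$, with a gap $g_t$ at each end.

The spectrum is the block $[0,\ell_T]$ of height $T$. Its condition number is $\Lambda=2^{\ell_T}$, where
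$$\ell_T=Q^T\Big(1+2\sum_{t\le T}g_tQ^{-t}\Big)\le8K'Q^{T+1}. \tag{2.7}$$
We take $b=\Lambda\rho_{T+1}$ and write the masses as $u_i^2=\Lambda c_i$.

Give weight $\omega_i=1$ to each anchor and weight $2^{-i}$ to coordinate $i$ of each cluster. By induction, a block of height $t$ has total weight at most $6Q^t-2$. Let $\|d\|_\omega=\max_i|d_i|/\omega_i$. Let $\mathcal V_\nu$ be the space of vectors supported on block $\nu$ whose entries sum to zero.

**Lemma 2.5.** *Against any deterministic method, one can choose answers for the first $T$ rounds, a leaf with cluster scale $\bar\sigma$, subspaces $Y_0,\dots,Y_P$ and an affine family $c(y)$ such that:*

*(i) for admissible $y$, we have $c(y)>0$ and the instance produces the chosen answers;*

*(ii) the functions $h_y(z)=\Lambda^{-1}h(\bar\sigma z)$ satisfy the hypotheses of Lemma 2.2;*

*(iii) for admissible $y$, the entries of $c(y)$ sum to $2\rho_{T+1}$, and coordinate $0$ of every cluster is at least $63$.*

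*If $T\ge1$ and the queries of round $T$ are zero, any child of the last block of height $1$ may be chosen as the leaf.*

*Proof.* **Answering the queries.** We construct nested blocks $\nu_T\supset\dots\supset\nu_0$. For $1\le r\le T$, *layer $r$* consists of the anchors of $\nu_{r-1}$ and all coordinates of its siblings. Layer $T+1$ consists of the anchors of $\nu_T$. The layers and the cluster of $\nu_0$ partition the coordinates. Layer $r$ has weight at most $6Q^r$ and lies at distance at least $g_{r-1}$ from the unit interval holding that cluster.

Start from the vector $c^{(T)}$ that equals $\rho_{T+1}$ on layer $T+1$ and zero elsewhere. Let $E_T$ be the identity on $\mathcal V_{\nu_T}$.

For $t=T,\dots,1$, let $L_t$ be the current round's $q$ queries, viewed as a linear map of $c$. Apply Lemma 2.4 to $L_tE_t$ and the spaces $\mathcal V_\nu$ of the children of $\nu_t$, with the norm $\|\cdot\|_\omega$. It selects a child $\nu_{t-1}$ and a map $R_t$. Set
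$$E_{t-1}d=E_t(d+R_td)\qquad(d\in\mathcal V_{\nu_{t-1}}).$$
Define $d_t\in\mathcal V_{\nu_t}$ as follows. It adds $\rho_t\omega_i$ to each coordinate of layer $t$. It removes the amount added on the left from the left anchor of $\nu_t$, and does the same on the right. Put
$$c^{(t-1)}=c^{(t)}+E_td_t,$$
and answer $L_tc^{(t-1)}$.

The construction gives $L_rE_t=0$ for $r>t$. Moreover, by induction, for $d\in\mathcal V_{\nu_t}$ the correction $E_td-d$ is supported on the siblings in layers $r>t$, and it sums to zero on each sibling. Because the supports are disjoint, the same induction gives
$$\big\|(E_td)|_{\text{layer }r}\big\|_\omega\le Q^{r-t}\|d\|_\omega\qquad(r>t). \tag{2.8}$$

**The family at the leaf.** Let $\alpha=64\sum_iv_i(1)$. Let $d_0\in\mathcal V_{\nu_0}$ add $64\cdot2^{-i}$ to cluster coordinate $i$. It removes $\alpha$ from the right anchor of $\nu_0$ and the rest of the added amount from the left anchor. Then $\|d_t\|_\omega\le6Q^t\rho_t$ for all $t\ge0$.

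Put $t_j=\min\{2j,T\}$. For $j=0$, let $Y_0=\mathbb R$, and let $B_0y_0$ move mass $y_0$ from the left anchor of $\nu_0$ to cluster coordinate $0$.

For $j\ge1$, let $B_jy_j$ have entry $2^{-i}y_{j,i}$ at cluster coordinate $i$ and vanish elsewhere. Define $Y_j$ by the conditions
$$\sum_i2^{-i}y_{j,i}=0,\qquad L_rE_{t_j}B_jy_j=0\quad(1\le r\le t_j).$$
Its codimension is at most $1+2qj\le3qj$. Finally set
$$c(y)=c^{(0)}+E_0d_0+\sum_{j=0}^PE_{t_j}B_jy_j.$$
Every term added after $c^{(r-1)}$ is annihilated by $L_r$. So all the chosen answers are correct for $c(y)$.

**Positivity.** Let $y$ be admissible. Cluster coordinate $i$ of $\nu_0$ lies between $63\cdot2^{-i}$ and $65\cdot2^{-i}$. On layer $r$, (2.8) gives
$$\frac{|c_i(y)-\rho_r\omega_i|}{\omega_i}\le Q^r\Big(6\sum_{t<r}\rho_t+1\Big)\le13Q^r\rho_{r-1}\le\frac{\rho_r}2,$$
since $\rho_r/\rho_{r-1}\ge Q^{8r}$. All the added vectors sum to zero. This proves (i) and (iii).

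**The secular function.** For a coordinate outside the cluster of $\nu_0$, define $\tilde\chi_i(z)=\chi(\bar\sigma z/\sigma_i)$ if it lies to the left, and $\tilde\chi_i(z)=\chi(\bar\sigma z/\sigma_i)-1$ if it lies to the right. On layer $r$,
$$|\tilde\chi_i|,\ |\tilde\chi_i'|\le2^{1-g_{r-1}}\qquad\text{on }Z. \tag{2.9}$$
On the right this follows from $1-\chi(t)\le2t$ and $|\chi'(t)|\le2$. On the left it follows from $\chi(t)\le1/t$ and $t|\chi'(t)|\le1/(2t)$.

Only $d_0$ changes the total mass to the right of the cluster, so that mass is $\rho_{T+1}-\alpha$. Therefore
$$h_y(z)=64\sum_i\big(v_i(z)-v_i(1)\big)+\sum_j\langle y_j,v(z)\rangle-\frac{\bar\sigma z}{2\Lambda}+\sum_{i\text{ in a layer}}c_i(y)\tilde\chi_i(z).$$
For admissible $y$, layer $r$ has mass at most $9Q^r\rho_r$. By (2.6) and (2.9), the last sum and its derivative are at most $1$ in absolute value. Also $\bar\sigma\le\Lambda$.

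The last three terms thus total less than $4$ in absolute value. The first term exceeds $7$ at $z=1/2$ and is below $-7$ at $z=3/2$. Moreover $|h_y'|\le262$, and $h_y$ is strictly decreasing. This proves hypothesis (a).

For (b), the vector $E_{t_j}B_jy_j$ vanishes on the layers $r\le2j$. On any other layer $r$, its norm is at most $Q^r\|y_j\|$. Hence, by (2.6) and (2.9),
$$|H_j(z,y_j)-\langle y_j,v(z)\rangle|\le\sum_{r>2j}12\,Q^{2r}2^{-g_{r-1}}\|y_j\|\le2^{-g_{2j}/2}\|y_j\|\le\eta_j\|y_j\|.$$
The last assertion of the lemma follows from the case $L=0$ of Lemma 2.4. ∎

**Theorem 2.6.** *Let $q\ge1$, $\kappa\ge2$ and $0<\epsilon\le1/2$. Suppose a deterministic $(p,q)$-method has componentwise error at most $\epsilon$ on every instance with $\operatorname{cond}(\Sigma)\le\kappa$ and $u^Tu>b$. Then*
$$p\ge\log_Q\big(\log\kappa\cdot\log(1/\epsilon)\big)-C$$
*for an absolute constant $C$.*

*Proof.* If $\log\kappa<8K'Q$, the claim follows from Theorem 2.3. Otherwise choose $T\ge0$ with
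$$8K'Q^{T+1}\le\log\kappa<8K'Q^{T+2}.$$
By (2.7), the tree has condition number at most $\kappa$. Its admissible instances have $\lambda^*>0$, so $u^Tu>b$.

We first show that $p\ge T$. If $p<T$, pad the method to $T$ rounds with zero queries. Apply Lemma 2.5 with $P=0$ and $y=0$, choosing once the first and once the last child of $\nu_1$. The two instances produce the same $\hat G$.

Consider cluster coordinate $0$ of the first child. The ratio $x_i^*/u_i$ there is at least $4/7$ in the first instance. In the second instance it is at most $2/(2+2^{\ell_0-1})\le1/9$. No number approximates both ratios with relative error $1/2$, a contradiction.

Now take $P=p-T$. After the first $T$ rounds, the remaining queries are affine functionals of $y$. At cluster coordinate $0$ of $\nu_0$, the entry of $\hat G$ is within $\epsilon$ of $2/(2+z^*)$. Lemmas 2.2 and 2.5, together with (2.5), give $7\epsilon>2^{-14}\eta_P$. Thus
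$$\log\kappa\cdot\log(1/\epsilon)\le8K'Q^{T+2}\,(K+17)\,Q^{P+1}=8K'(K+17)\,Q^{p+3}.$$
Taking logarithms in base $Q\ge2$ finishes the proof. ∎

**Corollary 2.7.** *Theorem 2.6 also holds for normwise error if $\log(1/\epsilon)\ge8(\log\log\kappa)^2+8$.*

*Proof.* The case $\log\kappa<8K'Q$ is unchanged. Otherwise, the proof uses only coordinate $0$ of a cluster. By Lemma 2.5(iii), normwise error $\epsilon$ implies at such a coordinate that
$$\Big|\hat G_{ii}-\frac{x_i^*}{u_i}\Big|\le\epsilon\sqrt{\frac{2\rho_{T+1}}{63}}\le2\epsilon\,Q^{4(T+1)^2}\le\frac{\sqrt\epsilon}8.$$
The last step uses $(T+1)\log Q\le\log\log\kappa$. This error distinguishes $4/7$ from $1/9$, so again $p\ge T$. The rest of the proof applies with $\sqrt\epsilon$ in place of $\epsilon$. ∎

## 3. An Optimal Solver for the Prox Operator

The lower bound is attained by a variant of Ye's hybrid strategy [14]. We replace its Newton phase by interpolation with memory, as in [2]. Apart from one initial query, the method uses only values of $h$, each of which is one inner product.

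Put $\mu=\lambda+\sigma_-$, $s=\ln\mu$ and $F(s)=h(e^s-\sigma_-)$. Let $\mu^*$ and $s^*$ correspond to $\lambda^*$. Then
$$W(s):=-F'(s)=\frac{e^s}2+\sum_i\frac{2\sigma_i^2u_i^2\,e^s}{(\sigma_i-\sigma_-+e^s)^3}.$$
Every positive summand has logarithmic derivative in $[-2,1]$. Also $|a+re^{\mathrm i\varphi}|\ge(a+r)\cos(\varphi/2)$ for $a,r\ge0$ and $|\varphi|\le\pi$. Consequently,
$$W(s')\le e^{2|s-s'|}W(s),\qquad |W(\zeta)|\le\tfrac32W(\operatorname{Re}\zeta)\quad\text{for }|\operatorname{Im}\zeta|\le1. \tag{3.1}$$

Set $a_0=2^{-6}$ and $a_{j+1}=\prod_{k\le j}a_k^q$. Thus $a_j=a_0^{qQ^{j-1}}$ for $j\ge1$.

**Algorithm 1.**

1. Query $M_2=u^T\Sigma^2u$. Find $\bar\mu>0$ with $M_2/\bar\mu^2=b+(\bar\mu-\sigma_-)/2$. Start with the bracket $[\ln\bar\mu-\ln(1+\kappa),\ \ln\bar\mu]$.
2. In each round, evaluate $F$ at the $q$ points that divide the bracket into $Q$ equal parts, and keep a part containing the zero. Stop at a bracket $J_0$ of length at most $a_0$.
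3. Evaluate $F$ at $q$ distinct points of $J_0$.
4. For $j=0,1,\dots$, evaluate $F$ at $q$ new points of $J_j$. Let $\pi$ be the polynomial interpolating all values from Steps 3 and 4. Choose $\hat s\in J_j$ minimizing $|\pi|$, and set
$$J_{j+1}=J_j\cap[\hat s-a_{j+1}/2,\ \hat s+a_{j+1}/2].$$
5. Once $a_{j+1}\le\epsilon/2$, return $\hat x_i=\sigma_iu_i/(\sigma_i-\sigma_-+e^{\hat s})$.

**Theorem 3.1.** *For $q\ge1$, $\kappa\ge2$ and $0<\epsilon\le1/2$, Algorithm 1 has componentwise error at most $\epsilon$ on $\mathcal C(\kappa)$. It uses at most*
$$\log_Q\big(\log\kappa\cdot\log(1/\epsilon)\big)+12$$
*rounds. Together with Theorem 2.6, this proves (1.2).*

*Proof.* We have
$$\frac{M_2}{(\mu^*+\sigma_+-\sigma_-)^2}\le b+\frac{\mu^*-\sigma_-}2\le\frac{M_2}{(\mu^*)^2}.$$
By monotonicity, $\mu^*\le\bar\mu\le\mu^*+\sigma_+\le(1+\kappa)\mu^*$. So the initial bracket contains $s^*$. Step 2 takes at most $\log_Q\log\kappa+8$ rounds.

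Write $W^*=W(s^*)$. By (3.1) and Cauchy's estimate on discs of radius $1$, on $J_0$ we have
$$\frac{|F^{(n)}|}{n!}\le12W^*\quad(n\ge1),\qquad W\ge0.96\,W^*.$$
Suppose that $s^*\in J_j$. There are $2q$ interpolation nodes assigned to $J_0$ and $q$ assigned to each of $J_1,\dots,J_j$. The interpolation remainder formula therefore gives
$$|F-\pi|\le12W^*a_0^q\,a_{j+1}\qquad\text{on }J_j.$$
Since $|\pi(\hat s)|\le|\pi(s^*)|$, we get $|F(\hat s)|\le24W^*a_0^qa_{j+1}$. Hence
$$|\hat s-s^*|\le25a_0^qa_{j+1}\le a_{j+1}/2,$$
and $s^*\in J_{j+1}$.

Step 4 ends after at most $\log_Q\log(1/\epsilon)+2$ rounds, and Steps 1 and 3 take one round each. At termination every ratio $\hat x_i/x_i^*$ lies in $[e^{-\epsilon/2},e^{\epsilon/2}]$. ∎

Each query, and the final rescaling, takes $O(N)$ operations. The remaining work is scalar and does not depend on $N$.

## 4. Comparison with Existing Methods

Consider the Newton method of [11] with its warm start $x^0=u\sqrt{b/u^Tu}$. Suppose $x^k=G_ku$ for a known diagonal $G_k$. One query gives $\|x^k\|^2$. This determines the diagonal part of the Hessian, and it expresses the gradient as a known diagonal matrix times $u$. Two more queries give the scalars in the Sherman–Morrison formula, after which $x^{k+1}$ again has the form $G_{k+1}u$. Exact line search needs a bounded number of further queries. The method therefore belongs to our model, as do gradient descent from the same start and iterations on $h$ and its derivatives.

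A unit-step Newton run that doubles the number of correct digits at each step spends about $3\log\log(1/\epsilon)$ inner products. Algorithm 1 with $q=1$ reduces the leading constant from $3$ to $1$. Theorem 2.3 shows that no further reduction is possible in the worst case, even with randomization. Its hard instances have dimension only about four times the number of queries. This is essentially the least possible, since $N$ queries determine $u$.

Theorem 2.6 shows that some dependence on $\operatorname{cond}(\Sigma)$, as observed in [11], is unavoidable for deterministic methods in the model. For $u^Tu\ge b$ and componentwise error, that dependence is exactly an additive $\log\log\kappa$, up to a constant. The worst-case count need not depend on $N$, $\|\Sigma\|_F$ or $u^Tu/b$.

The results also hold for the trust-region problem
$$\min\ \|x-u\|_\Sigma^2\quad\text{subject to}\quad x^Tx=b,\qquad b>0.$$
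Its secular function is $h$ without the term $\lambda/2$. One deletes that term and its derivatives throughout, and takes $b=64\sum_iv_i(1)$ in Theorem 2.3. All estimates remain valid. In particular, the doubly logarithmic order in [14] cannot be improved by replacing evaluations of the secular function with other inner products $u^TGu$.

## 5. Conclusions

We have determined, up to an additive absolute constant, the worst-case number of rounds of inner products that deterministic methods need to evaluate the multispectral prox operator to componentwise accuracy. Arbitrary diagonal filters save at most a constant number of rounds over evaluations of the secular function.

The model has limits. It does not cover nonlinear entrywise operations on $u$, or starting vectors unrelated to $u$, such as the random initialization also tested in [11]. The bounds do not imply a lower bound of $N$ times (1.2) on arithmetic operations; the theory in [8] is the natural setting for comparing information and arithmetic costs. Finally, our proof of the conditioning term uses an adaptive adversary, and we do not know whether randomization can lower its leading constant.
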